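# Invariant Inference with a SAT Oracle Has Polynomial Smoothed Complexity under Invariant-Preserving Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Black-box inference of inductive invariants takes exponentially many queries in the worst case, even when a short invariant exists. We show that a slight random perturbation removes this hardness. Take any propositional system over $n$ variables that has an invariant in a given template with $b$ parameter bits, such as short CNF formulas or small circuits. Add random single-bit-flip transitions, $\varepsilon$ per state in expectation, conditioned on the template still containing an invariant. A randomized algorithm with a SAT oracle then finds an inductive invariant in an expected $\mathrm{poly}(n,b)/\varepsilon$ one-step Hoare queries, and in expected time polynomial in the template's size and $1/\varepsilon$. The output is a circuit that may lie outside the template. For $\varepsilon\ge 2^{-n}$, the query bound has optimal dependence on $\varepsilon$. The same method shows that, with high probability, the *fence* condition is needed only on a random inverse-polynomial fraction of the invariant's boundary: backwards for short DNF invariants, forwards for short CNF invariants, and in both directions for arbitrary templates.

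## 1 Introduction

This paper studies the complexity of finding inductive invariants of propositional transition systems with the help of a SAT solver. Algorithms such as interpolation [McMillan 2003] and IC3/PDR [Bradley 2011] often succeed at this task, but its worst-case complexity is high. Deciding whether a short invariant exists is $\Sigma_2^P$-complete, and an algorithm that sees the transition relation only through Hoare triples needs exponentially many of them [Lahiri and Qadeer 2009; Feldman et al. 2020].

Polynomial bounds for rich classes of invariants therefore require further assumptions. The main one is the *fence condition* of Feldman, Sagiv, Shoham and Wilcox [2021], under which every state at Hamming distance one from the invariant reaches a bad state within $k$ steps. It yields efficient inference of monotone and almost-monotone DNF invariants, and of invariants that are short in both DNF and CNF [Feldman and Shoham 2022]. However, it constrains every one of possibly exponentially many states, and adding one derived variable can destroy it. Feldman et al. [2021] conclude that guarantees for programs without a fence call for an analysis beyond the worst case.

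We provide such an analysis, in the framework of *smoothed complexity* [Spielman and Teng 2004]. An adversary chooses a system that has an invariant in a known template. Random transitions are then added, $\varepsilon$ per state in expectation. They may flip a single bit, or jump to a uniformly random state. As in the property-preserving perturbations of Spielman and Teng [2003], the noise is conditioned on keeping the promise of the problem, which is that the template contains an invariant.

Our main result is that **with a SAT oracle, the perturbed system is verified in expected time polynomial in the size of the template and $1/\varepsilon$**. The system need not have a fence or a small diameter, and the invariant can be any small circuit. The algorithm uses one-step Hoare queries, so the result holds in the same model as the exponential worst-case lower bound.

The algorithm learns the boundary of the invariant from transitions that are *absent*. If a large and simply described set of possible noise transitions contains no actual transition, then almost all of its members cross the boundary. We show how to keep producing such sets where the remaining candidate invariants disagree, until an exactly inductive invariant emerges.

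The algorithm is randomized, its output generally lies outside the template, and its polynomial bounds have high degree. The results concern the complexity of the problem, and give no bounds for existing implementations of interpolation or IC3/PDR.

Our contributions are as follows. All upper bounds are for randomized algorithms with a SAT oracle.

- We reduce inference in a template to guessing, with small error probability, how the invariant treats a pair of states on which the candidates disagree (§5).
- We prove that an expected $\mathrm{poly}(n,b)/\varepsilon$ Hoare queries suffice after an invariant-preserving perturbation by bit flips or uniform jumps (Thm. 6.5). With high probability, a bound of the same order holds when an adversary chooses the system after seeing the noise, provided it keeps the noise on each side of the invariant (Thm. 6.4).
- We prove that the fence condition need only hold on a random $\varepsilon$-fraction of the boundary, with $q$ further adversarial exceptions, at a cost polynomial in $q$ and $1/\varepsilon$ (§7). This covers all templates for two-sided fences, short DNF invariants for backwards fences, and short CNF invariants for forwards fences.
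- We prove that $\Omega(1/\varepsilon)$ Hoare queries are necessary when $2^{-n}\le\varepsilon\le 1/64$, and that inference from inductiveness checks alone stays exponential under perturbation (§8).

## 2 Overview

Consider a system with two $d$-bit numbers $x,y$ and a constant $\theta<2^d-1$ that is unknown to the inference algorithm:

```
init x = y = 0
repeat:
    if x = y and x ≠ θ and x < 2^d − 1:
        x := x + 1;  y := y + 1
    assert not (x = y = 2^d − 1)
```

The formula $I_\theta=(x=y\wedge x\le\theta)$ is an inductive invariant. Even if the algorithm knows this template, it must locate one missing transition on an exponentially long path. Each query can be answered in a way that rules out at most one value of $\theta$.

### 2.1 Learning from Absent Transitions

Now add rare random bit flips, conditioned on the template still containing an invariant. Every flip from a state of $I_\theta$ leaves $I_\theta$, so the reachable part of the system is unchanged and can still have exponential depth. Most neighbors of $I_\theta$ have no outgoing transition, so there is no backwards fence.

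Nevertheless, the problem has become easy. The states with $x=y>\theta$ acquire flips, and those with $x=y\le\theta$ do not. One query tells whether an interval of counter values has a transition to a state with $x\ne y$. Binary search locates $\theta$ approximately, and enumeration completes the job.

***Can this be done for every system and every template?*** In general there is no order to search along, and the system's own transitions may look exactly like noise. An approximation is also insufficient, since one misclassified state can break inductiveness.

### 2.2 From Bounded Proofs to Undecided States

The algorithm samples a *committee* from the candidates that it has not yet eliminated. Let $f(x)$ be the fraction of members that contain the state $x$. If $f$ drops noticeably along some transition, that transition eliminates a noticeable fraction of the candidates. Initial states and bad states are treated similarly.

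Otherwise $f$ drops only slowly along executions. Its level sets then form a proof of bounded safety, like the frames of IC3/PDR, and no single transition need yield much progress. In this case the algorithm takes a level set and tries to close it under transitions, one state at a time, within a polynomial budget. There are three possible outcomes:

1. The set closes, and it is an inductive invariant.
2. An execution is found along which $f$ drops noticeably, and it eliminates many candidates.
3. The budget runs out, leaving *many* states whose votes lie in a prescribed intermediate range.

### 2.3 Guessing the Boundary

The third outcome is where Hamming geometry enters. We connect states in two different ranges by a short random path. On some step $\{u,v\}$ of this path, the committee is divided on whether the boundary passes between $u$ and $v$.

The vote changes noticeably along this step, so in one direction the step is not a transition. The set of all such steps has a short description, namely the committee, and it avoids the noise. By Occam's razor, only few of these steps can have both ends on the same side of the invariant. The path is well spread, so it is unlikely to use any of those few. The algorithm therefore *guesses* that the invariant separates $u$ from $v$. The guess is almost always right, and it always eliminates many members of the committee.

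With a sparse fence the situation is reversed. Almost all boundary states then have nearly unanimous votes, so the algorithm guesses that a disputed step does *not* cross the boundary.

## 3 Preliminaries

***Systems and invariants.*** A *state* is an element of $\{0,1\}^n$, which we also regard as the vector space $\mathbb F_2^n$. A *system* $(\mathit{Init},\delta,\mathit{Bad})$ consists of two sets of states, given by formulas, and a binary relation $\delta$ on states. A set $I$ is an *inductive invariant* if it contains $\mathit{Init}$, is disjoint from $\mathit{Bad}$, and is closed under $\delta$. A set *separates* $u$ and $v$ if it contains exactly one of them. We write $\mathrm{Same}(I)$ for the set of ordered pairs that $I$ does not separate.

***Hoare queries and complexity.*** Following Feldman et al. [2020], algorithms access $\delta$ only through *Hoare queries* $\{\alpha\}\,\delta\,\{\beta\}$, where $\alpha,\beta$ are circuits. The answer is either "valid" or a transition $(u,v)\in\delta$ with $u\in\alpha$ and $v\notin\beta$, chosen by the oracle. Such a transition can also be recovered from $2n$ yes/no queries. Algorithms may in addition make SAT calls that do not involve $\delta$. An oracle call costs one step plus the time to write the query, in which $\mathit{Init}$ and $\mathit{Bad}$ may be referred to by name.

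***Templates.*** A *template* is a circuit $L(w,x)$ of size $s\ge n+b$, with $b\ge1$ parameter bits $w$. Its *instances* are the sets $J_w=\{x: L(w,x)=1\}$. An invariant is *in $L$* if it is an instance of $L$. DNF formulas with at most $m$ terms form a template with $b=2mn$, whose parameter lists the literals of each term. CNF formulas are similar. A universal circuit gives a polynomial-size template for all circuits of a given size.

***Uniform sampling.*** We use the following result of Bellare, Goldreich and Petrank [2000], which sharpens that of Jerrum, Valiant and Vazirani [1986]. Given a satisfiable circuit, a randomized algorithm with a SAT oracle can output a uniformly distributed satisfying assignment in expected polynomial time.

## 4 Perturbations of Transition Systems

This section defines the noise and proves the concentration property that our upper bounds use.

**Definition 4.1 (Noise).** A *mask distribution* is a distribution $\mu$ on $\mathbb F_2^n$ that can be sampled in expected time $\mathrm{poly}(n)$. It is *$\ell$-spanning* if $\ell$ independent samples span $\mathbb F_2^n$ with probability at least $1/2$. For $0<\varepsilon<1$, the *$(\mu,\varepsilon)$-noise* is the random relation $R$ that contains each pair $(u,v)$ independently with probability $\varepsilon\,\mu(u\oplus v)$.

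Thus every state has $\varepsilon$ outgoing pairs of $R$ in expectation.

**Example 4.2.** *Bit flips* correspond to the uniform distribution on unit vectors. It is $\lceil n\ln 2n\rceil$-spanning, since $\ell$ samples miss some unit vector with probability at most $ne^{-\ell/n}$. *Uniform jumps* correspond to the uniform distribution on $\mathbb F_2^n$. It is $(n+1)$-spanning, by a union bound over hyperplanes.

**Definition 4.3 (Perturbation).** Let $(\mathit{Init},\delta,\mathit{Bad})$ have an inductive invariant in $L$. Its *$(\mu,\varepsilon)$-perturbation* is the system $(\mathit{Init},\delta\cup R,\mathit{Bad})$, where $R$ is the $(\mu,\varepsilon)$-noise conditioned on this system having an inductive invariant in $L$.

The condition has positive probability, because it holds for $R=\emptyset$. It does not single out a particular invariant. Some conditioning is needed for the problem to make sense, since unconditioned noise can make the system unsafe. Every invariant of the perturbed system is also an invariant of the original one.

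We also consider a semi-random model, in which the noise is drawn first, without conditioning, and an adversary then chooses the system and the invariant.

**Definition 4.4 (Saturation).** An inductive invariant $I$ of $(\mathit{Init},\delta,\mathit{Bad})$ is *$R$-saturated* if $R\cap\mathrm{Same}(I)\subseteq\delta$.

The following is a form of Occam's razor [Blumer et al. 1987].

**Lemma 4.5.** *Give each element of a finite set a weight in $[0,1]$, and let $R$ contain each element independently with probability $\varepsilon$ times its weight. Let $\mathcal D$ be a fixed family of at most $2^d$ subsets, and let $q,t\ge0$. With probability at least $1-2^{-t}$, every $D\in\mathcal D$ with $|D\cap R|\le q$ has total weight at most $2(d+q+t)/\varepsilon$.*

*Proof.* Let $D$ have total weight $W>2(d+q+t)/\varepsilon$. By Markov's inequality and independence,
$$\Pr\big[|D\cap R|\le q\big]\le 2^q\,\mathbb E\big[2^{-|D\cap R|}\big]\le 2^q e^{-\varepsilon W/2}\le 2^{-d-t}.$$
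A union bound over $\mathcal D$ completes the proof. ∎

## 5 Inference by a Committee

This section presents the algorithm behind all our upper bounds. It builds on the sampled halving algorithm of Bshouty et al. [1996]. One procedure, Guess, is left open and is supplied in §6 and §7.

### 5.1 The Algorithm

The parameters are a number $0<\gamma\le1/8$, an integer $M\ge1$, and $r$ *windows* $(a_j,a_j']\subseteq(1/2,7/8]$, each of length at least $\gamma$. Set
$$T=\lceil 4(n+3)/\gamma^2\rceil,\qquad K=8\lceil 2b/\gamma\rceil .$$

A *committee* is a tuple $(w_1,\dots,w_T)$ of parameter values. Its *members* are the instances $J_{w_t}$, and its *vote* is $f(x)=|\{t:x\in J_{w_t}\}|/T$.

**Definition 5.1 (Steep, Gradual).** A pair $(u,v)$ is *steep* if $f(u)-f(v)\ge\gamma$. A committee is *gradual* if $f>1-\gamma$ on $\mathit{Init}$, $f<\gamma$ on $\mathit{Bad}$, and no transition is steep.

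A *constraint* is a Boolean condition on whether two specified states, possibly equal, belong to an unknown set $J$. There are at most $16\cdot4^n$ constraints. Alg. 1 represents its set $V$ of remaining candidates by a list of constraints.

**Algorithm 1.** Inference by a committee

```
 1  procedure Committee-Inference(Init, δ, Bad, L)
 2      V ← {0,1}^b
 3      repeat at most K times, as long as V ≠ ∅:
 4          sample w_1,…,w_T from V, uniformly and independently
 5          c ← Examine(w_1,…,w_T)
 6          V ← { w ∈ V : J_w satisfies c }
 7      fail

 8  procedure Examine(w_1,…,w_T)                  // f is the vote
 9      if some x ∈ Init has f(x) ≤ 1−γ:  return "x ∈ J"
10      if some x ∈ Bad has f(x) ≥ γ:     return "x ∉ J"
11      if some (u,v) ∈ δ is steep:       return "u ∈ J → v ∈ J"
12      for j = 1,…,r:
13          W_j ← ∅
14          while |W_j| < M:
15              H ← { x : f(x) > a'_j } ∪ W_j
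16              if {H} δ {H} is valid:  output H and halt
17              let (u,v) be the counterexample
18              root(v) ← root(u) if u ∈ W_j, and u otherwise
19              if f(v) ≤ a_j:  return "root(v) ∈ J → v ∈ J"
20              W_j ← W_j ∪ {v}
21      return Guess(w_1,…,w_T, W_1,…,W_r)
```

An input to Guess is *legal* if the committee is gradual and each $W_j$ consists of $M$ states with votes in the $j$-th window. Guess is *decisive* if, on every legal input, it returns a constraint violated by at least a $\gamma$ fraction of the members.

### 5.2 Soundness and Convergence

**Lemma 5.2.** *On every system, Alg. 1 has the following properties.*

1. *Any set that it outputs is an inductive invariant.*
2. *It calls Guess only on legal inputs.*
3. *A constraint returned in line 9, 10, 11 or 19 holds for every inductive invariant, and is violated by at least a $\gamma$ fraction of the members.*
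4. *It makes at most $K(T+rM)$ Hoare queries. Apart from at most $K$ calls to Guess, it takes expected time $\mathrm{poly}(s,1/\gamma,r,M)$.*

*Proof.* Line 12 is reached only with a gradual committee. A state $v$ added in line 20 lies outside $H$, so it is new and $f(v)\le a_j'$. It also has $f(v)>a_j$, by line 19. This proves (2).

For (1), $H$ contains $\mathit{Init}$ because $1-\gamma\ge a_j'$. It avoids $\mathit{Bad}$ because $f>1/2$ on $H$. Closure under $\delta$ is checked in line 16.

Claim (3) is immediate for lines 9 and 10. A constraint "$u\in J\to v\in J$" holds for every invariant when $v$ is reachable from $u$, and at least an $f(u)-f(v)$ fraction of the members violate it. This settles line 11. For line 19, induction on the inner loop shows that $v$ is reachable from $\mathrm{root}(v)$ and that $f(\mathrm{root}(v))>a_j'$. Hence $f(\mathrm{root}(v))-f(v)>a_j'-a_j\ge\gamma$.

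For (4), line 11 is implemented by the $T$ queries
$$\{f\ge t/T\}\ \delta\ \{f>t/T-\gamma\},\qquad t=1,\dots,T.$$
Every counterexample to one of them is steep. Conversely, a steep transition $(u,v)$ is a counterexample for $t=Tf(u)$. Each window costs at most $M$ further queries. Lines 9 and 10 and the test $V\ne\emptyset$ use SAT calls. The level sets of $f$ and the set $V$ have circuits of polynomial size, so line 4 takes expected polynomial time by uniform sampling. ∎

**Lemma 5.3.** *Let $I$ be an inductive invariant in $L$. Suppose that Guess is decisive, and that on every legal input it returns a constraint violated by $I$ with probability at most $1/(4K)$. Then Alg. 1 outputs an inductive invariant with probability at least $1/2$.*

*Proof.* Call an iteration of line 3 *accurate* if every constraint violated by at least a $\gamma$ fraction of the committee is violated by at least a $\gamma/2$ fraction of $V$. By Hoeffding's inequality and a union bound, an iteration is inaccurate, given the past, with probability at most
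$$16\cdot4^n e^{-T\gamma^2/2}\le16e^{-6}<1/2.$$

By Lemma 5.2 and decisiveness, an accurate iteration either halts or multiplies $|V|$ by at most $1-\gamma/2$. Since $2^b(1-\gamma/2)^{K/8}\le 2^be^{-b}<1$, at most $K/8$ iterations are accurate. The expected number of iterations is therefore at most $K/4$. By Markov's inequality, all $K$ iterations are executed with probability at most $1/4$.

The probability that $I$ violates some guess is also at most $1/4$. If it violates none, then its parameter stays in $V$ by Lemma 5.2(3), so $V$ never becomes empty. Outside these two events, line 7 is not reached. ∎

## 6 Efficient Inference in Perturbed Systems

In this section we prove the main result. §6.1 finds a well-spread random pair of states on which the committee is divided. §6.2 shows that in a noisy system the invariant almost always separates this pair. Throughout, we use the two windows $(3/4,7/8]$ and $(1/2,5/8]$, and put $\lambda=1/(16n)$.

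### 6.1 Disputed Steps on Random Paths

The *confidence* of the committee at $x$ is $g(x)=|f(x)-1/2|$. A pair $\{u,v\}$ is *disputed* if $|g(u)-g(v)|\ge\lambda$. The paths below are sequences of states, and need not follow transitions.

**Lemma 6.1.** *On a legal input, every path of at most $2n$ steps from $W_1$ to $W_2$ has a disputed step. If $\{u,v\}$ is disputed, then $|f(u)-f(v)|\ge\lambda$, at least a $\lambda$ fraction of the members separate $u$ and $v$, and at least a $\lambda$ fraction do not.*

*Proof.* We have $g>1/4$ on $W_1$ and $g\le1/8$ on $W_2$. So $g$ changes by at least $1/(16n)$ on some step.

Let $\{u,v\}$ be disputed, and put $A=f(u)-1/2$ and $B=f(v)-1/2$. Both $|A-B|$ and $|A+B|$ are at least $\big||A|-|B|\big|\ge\lambda$. Let $f_{ij}$ be the fraction of members whose indicator is $i$ at $u$ and $j$ at $v$. Then $A-B=f_{10}-f_{01}$ and $A+B=f_{11}-f_{00}$. Hence $f_{10}+f_{01}\ge\lambda$ and $f_{11}+f_{00}\ge\lambda$. ∎

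We choose the path by the two-phase routing of Valiant and Brebner [1981]. Fix a basis $z_1,\dots,z_n$ of $\mathbb F_2^n$. Choose $x\in W_1$, $y\in W_2$ and $c\in\mathbb F_2^n$ uniformly and independently. Walk from $x$ to $c$ by adding, in order of index, the basis vectors that occur in $x\oplus c$. Walk from $y$ to $c$ in the same way. Together the two walks form the *random path*, which joins $x$ to $y$ in at most $2n$ steps.

**Lemma 6.2.** *For every state $u$ and index $i$, the random path uses the step $\{u,u\oplus z_i\}$ with probability at most $2/M$.*

*Proof.* Write states in the coordinates of the basis. The walk from $x$ to $c$ uses this step only if $x_{>i}=u_{>i}$, $c_{<i}=u_{<i}$ and $c_i\ne x_i$. At most $2^i$ of the $M$ choices of $x$ satisfy the first condition. Given $x$, the other two hold with probability $2^{-i}$. So this walk uses the step with probability at most $1/M$, and the same holds for the walk from $y$. ∎

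### 6.2 The Smoothed Complexity Bound

Fix a template $L$, an $\ell$-spanning mask distribution $\mu$, and $0<\varepsilon<1$. The algorithm is given $L$, $\ell$, $\varepsilon$ and a sampler for $\mu$. *Noisy-Inference* is Alg. 1 with
$$\gamma=\lambda,\qquad h=2(bT+b+2n)/\varepsilon,\qquad M=\lceil16K\ell h\rceil,$$
and with the following Guess:

1. Draw batches of $\ell$ samples from $\mu$ until a batch spans $\mathbb F_2^n$, and select a basis from that batch.
2. Draw the random path for this basis, and find a disputed step $\{u,v\}$ on it.
3. Return "$J$ separates $u$ and $v$".

This procedure is decisive by Lemma 6.1. We have $T=O(n^3)$, $K=O(bn)$ and $M=O(\ell b^2n^4/\varepsilon)$. By Lemma 5.2, on every system Noisy-Inference makes $O(\ell b^3n^5/\varepsilon)$ Hoare queries, takes expected time $\mathrm{poly}(s,\ell,1/\varepsilon)$, and never outputs an incorrect invariant.

**Lemma 6.3.** *Let $R$ be the $(\mu,\varepsilon)$-noise. For every $w\in\{0,1\}^b$ there is an event $G_w$, determined by $R\cap\mathrm{Same}(J_w)$ and of probability at least $1-2^{-b}4^{-n}$, with the following property. If $G_w$ holds, then Noisy-Inference succeeds with probability at least $1/2$ on every system for which $J_w$ is an $R$-saturated inductive invariant.*

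*Proof.* Give the pair $(u,v)$ the weight $\mu(u\oplus v)$. To each committee associate the set $D$ of its steep pairs in $\mathrm{Same}(J_w)$. This is a family of at most $2^{bT}$ sets, and it depends neither on $R$ nor on the system. Let $G_w$ be the event that every such $D$ that is disjoint from $R$ has weight at most $h$. This event is determined by $R\cap\mathrm{Same}(J_w)$. Lemma 4.5, with $q=0$ and $t=b+2n$, gives the bound on its probability.

Assume that $G_w$ holds and that $J_w$ is an $R$-saturated invariant. Consider a legal input to Guess, with associated set $D$. The committee is gradual, so $D\cap\delta=\emptyset$. By saturation, $D\cap R=\emptyset$. Hence $D$ has weight at most $h$.

The step returned by Guess is steep in one direction, by Lemma 6.1. So $J_w$ violates the guess only if the path uses a step $\{u,v\}$ with $(u,v)\in D$. A vector $z$ occurs in a batch with probability at most $\ell\mu(z)$, and a batch spans with probability at least $1/2$. Thus $z$ is in the selected basis with probability at most $2\ell\mu(z)$. By Lemma 6.2, the guess is violated with probability at most
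$$\sum_{(u,v)\in D}2\ell\,\mu(u\oplus v)\cdot\frac2M\ \le\ \frac{4\ell h}{M}\ \le\ \frac1{4K}.$$
Lemma 5.3 now applies. ∎

A union bound over $w$ gives the result for the semi-random model.

**Theorem 6.4.** *Let $L$ be a template of size $s$ with $b$ parameter bits, let $\mu$ be $\ell$-spanning, and let $0<\varepsilon<1$. With probability at least $1-4^{-n}$, the $(\mu,\varepsilon)$-noise $R$ has the following property. On every system that has an $R$-saturated inductive invariant in $L$, Noisy-Inference outputs an inductive invariant with probability at least $1/2$. It uses $O(\ell b^3n^5/\varepsilon)$ Hoare queries and expected time $\mathrm{poly}(s,\ell,1/\varepsilon)$ with a SAT oracle.*

The event on which Def. 4.3 conditions can have doubly exponentially small probability, so Thm. 6.4 does not directly apply to perturbations. We use instead the fact that $G_w$ is independent of the pairs that cross the boundary of $J_w$.

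**Theorem 6.5 (Smoothed complexity).** *There is a randomized algorithm with a SAT oracle with the following guarantee. Let $L$ be a template of size $s$ with $b$ parameter bits, let $\mu$ be $\ell$-spanning, and let $0<\varepsilon<1$, all known to the algorithm. For every system that has an inductive invariant in $L$, the algorithm finds a circuit that is an inductive invariant of its $(\mu,\varepsilon)$-perturbation, using*
$$O(\ell\, b^3n^5/\varepsilon)\ \text{ Hoare queries}\qquad\text{and}\qquad\mathrm{poly}(s,\ell,1/\varepsilon)\ \text{ time}$$
*in expectation over the perturbation and the algorithm's coins.*

*Proof.* Let $R$ be the unconditioned noise. Let $E_w$ be the event that $J_w$ is an inductive invariant of $(\mathit{Init},\delta\cup R,\mathit{Bad})$, and let $E=\bigcup_wE_w$. The perturbation is obtained by conditioning on $E$.

The event $E_w$ is determined by the pairs of $R$ that lead from $J_w$ to its complement. It is therefore independent of $G_w$, and
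$$\Pr\Big[\bigcup_w(E_w\cap\neg G_w)\ \Big|\ E\Big]\ \le\ \sum_w\frac{\Pr[E_w]}{\Pr[E]}\,\Pr[\neg G_w]\ \le\ 4^{-n}.$$
So with conditional probability at least $1-4^{-n}$, both $E_w$ and $G_w$ hold for some $w$. Every invariant of $\delta\cup R$ is $R$-saturated. By Lemma 6.3, each run of Noisy-Inference then succeeds with probability at least $1/2$.

Run Noisy-Inference until it succeeds, at most $2n$ times. The expected number of runs is at most $2+2n4^{-n}$. If all runs fail, compute the reachable states by starting from $H=\mathit{Init}$ and adding the post-states of counterexamples to $\{H\}\,\delta\cup R\,\{H\}$ one at a time. The perturbed system is safe, so this yields an invariant. It takes $O(2^n)$ queries and $4^n\mathrm{poly}(n)$ time, and it is needed with probability at most $2\cdot4^{-n}$. The stated expectations follow. ∎

Except in this rare fallback, the output is a threshold of $O(n^3)$ instances of $L$, together with fewer than $M$ explicitly listed states.

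**Remark 6.6 (Robustness).** Thm. 6.5 asks only that the unperturbed system have an invariant in the template. It therefore applies after any program transformation that keeps some invariant short, provided the noise is applied to the transformed system. This includes instrumentation by derived variables, which can destroy a fence [Feldman et al. 2021].

**Remark 6.7 (Succinct noise).** Fully independent noise generally has no short description. For bit flips, Thm. 6.4 also holds for noise that has one. Bellare and Rompel [1994] show that, for even $\rho\ge4$, a sum $X$ of $\rho$-wise independent $[0,1]$ variables with mean $\nu$ satisfies
$$\Pr[|X-\nu|\ge A]\le8\big((\rho\nu+\rho^2)/A^2\big)^{\rho/2}.$$
In particular $\Pr[X=0]\le8\cdot2^{-\rho}$ when $\nu\ge8\rho$. Take the least even $\rho\ge bT+b+2n+3$. Then the proof of Lemma 6.3 goes through for $\rho$-wise independent noise with $h=8\rho/\varepsilon$, which is larger only by a constant factor. When $\varepsilon/n$ is a power of two, such noise is obtained by testing bits of a random polynomial of degree less than $\rho$ over a binary field. It has a circuit of size $\mathrm{poly}(s,\log(1/\varepsilon))$.

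## 7 Inference with a Sparse Fence

We now apply Alg. 1 to systems without added transitions, in which a fence covers only a small part of the boundary.

The *outer boundary* $\partial^-(I)$ consists of the states outside $I$ that have a Hamming neighbor in $I$. The *inner boundary* $\partial^+(I)$ is the outer boundary of the complement of $I$. Let $B_k$ be the set of states that reach $\mathit{Bad}$ within $k$ steps, and $F_k$ the set of states reachable from $\mathit{Init}$ within $k$ steps.

**Definition 7.1 (Sparse Fence).** Let $P$ be a set of states, called *posts*. An inductive invariant $I$ is *backwards $(k,q)$-fenced on $P$* if all but at most $q$ states of $\partial^-(I)\cap P$ lie in $B_k$. It is *forwards $(k,q)$-fenced on $P$* if all but at most $q$ states of $\partial^+(I)\cap P$ lie in $F_k$.

The conditions of Feldman et al. [2021] are the case $P=\{0,1\}^n$, $q=0$. We call $P$ *$\varepsilon$-random* if it contains each state independently with probability $\varepsilon\in(0,1]$. The algorithms below are given the template, $k$, $q$ and $\varepsilon$, but not $P$.

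In this section Alg. 1 is run with $\gamma=\lambda/(k+1)$, for a value $\lambda\le1/16$ specified in each proof. Given $I$ and a committee, call a state of $\partial^-(I)$ *exposed* if its vote is at least $\lambda$. Call a state of $\partial^+(I)$ *exposed* if its vote is at most $1-\lambda$. Put
$$h=2\big(b(T+1)+1+q+n\big)/\varepsilon.$$

**Lemma 7.2.** *With probability at least $1-2^{-n}$, an $\varepsilon$-random $P$ satisfies the following for every system, every invariant $I$ in $L$, and every gradual committee. If $I$ is backwards $(k,q)$-fenced on $P$, then $\partial^-(I)$ has at most $h$ exposed states. If $I$ is forwards $(k,q)$-fenced on $P$, then $\partial^+(I)$ has at most $h$ exposed states.*

*Proof.* For a gradual committee, the vote drops by less than $\gamma$ on each transition. Hence $f<(k+1)\gamma=\lambda$ on $B_k$, and likewise $f>1-\lambda$ on $F_k$. So on a fenced side, the set of exposed states contains at most $q$ posts. This set is determined by the side, the instance $I$ and the committee, which leaves at most $2^{b(T+1)+1}$ possibilities. Apply Lemma 4.5 with unit weights and $t=n$. ∎

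### 7.1 Two-Sided Fences and Arbitrary Templates

**Theorem 7.3.** *Let $L$ be a template of size $s$ with $b$ parameter bits. There is a randomized algorithm with a SAT oracle such that, with probability at least $1-2^{-n}$ over an $\varepsilon$-random $P$, the following holds. On every system with an invariant in $L$ that is both backwards and forwards $(k,q)$-fenced on $P$, the algorithm finds an inductive invariant, as a circuit, in an expected $\mathrm{poly}(n,b,k)\cdot(q+1)/\varepsilon$ Hoare queries and expected time $\mathrm{poly}(s,k,q,1/\varepsilon)$.*

*Proof.* Use the windows and the value $\lambda=1/(16n)$ of §6, with $M=\lceil16Khn\rceil$. Guess draws the random path for the standard basis, finds a disputed step $\{u,v\}$, and returns "$J$ does not separate $u$ and $v$". It is decisive by Lemma 6.1.

Let $P$ be as in Lemma 7.2, and suppose that the invariant $I$ violates the guess. Then one of $u,v$ is in $\partial^+(I)$ and the other is in $\partial^-(I)$. If neither were exposed, both confidences would lie in $(1/2-\lambda,1/2]$, and the step would not be disputed. So the step is one of at most $2hn$ Hamming edges incident to exposed states. By Lemma 6.2, this has probability at most $4hn/M\le1/(4K)$.

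By Lemma 5.3 each run succeeds with probability at least $1/2$. Repeat until success; the bounds follow from Lemma 5.2. ∎

### 7.2 One-Sided Fences and DNF Invariants

With only a backwards fence, we need a path along which the vote never becomes small. Shortest paths provide this, because a term that contains two states contains every shortest path between them. Two-phase routing does not use shortest paths, so we need a different way to spread the load.

**Lemma 7.4.** *Let $X,Y$ be sets of $M$ states each, and let $0<\tau<1$. There is a rule, computable in time $\mathrm{poly}(n,M)$, that assigns to each $(x,y)\in X\times Y$ a shortest Hamming path between $x$ and $y$, with the following property. For every set $C$ of states, the path of a uniformly random pair meets $C$ with probability at most*
$$4\tau(n+1)|C|+\frac{2(n+1)}{\tau^2M}.$$

*Proof.* For $0\le i\le n$, call a prefix $x_{\le i}$ *rare in $X$* if at most $\tau M$ states of $X$ have this prefix. Define rare suffixes $x_{>i}$ in the same way. Call $x\in X$ *good* if, for every $i$, at least one of $x_{\le i}$ and $x_{>i}$ is rare in $X$.

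For each $i$, fewer than $1/\tau$ prefixes and fewer than $1/\tau$ suffixes are not rare, and a prefix and a suffix together determine a state. So at most $(n+1)/\tau^2$ states of $X$ are not good.

Let $t(x)$ be the least $i$ for which $x_{\le i}$ is rare, or $n+1$ if there is none. Then $x_{\le i}$ is rare for all $i\ge t(x)$. If $x$ is good, then $x_{>i}$ is rare for all $i<t(x)$. Make the same definitions for $Y$.

The path of $(x,y)$ is $p_0,\dots,p_n$ with repetitions omitted, where
$$p_i=\begin{cases}(y_{\le i},\,x_{>i})&\text{if }t(y)\le t(x),\\ (x_{\le i},\,y_{>i})&\text{otherwise.}\end{cases}$$

The probability that $x$ or $y$ is not good is at most $2(n+1)/(\tau^2M)$. Suppose that both are good and $t(y)\le t(x)$. For every $i$, either $i\ge t(y)$ and $y_{\le i}$ is rare in $Y$, or $i<t(x)$ and $x_{>i}$ is rare in $X$. So for a fixed state $c$, the equality $p_i=c$ implies one of two events:

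- $c_{\le i}$ is rare in $Y$ and $y_{\le i}=c_{\le i}$;
- $c_{>i}$ is rare in $X$ and $x_{>i}=c_{>i}$.

Each event has probability at most $\tau$. The case $t(y)>t(x)$ gives two symmetric events. Summing over $i$ and over $c\in C$ yields the first term of the bound. ∎

**Theorem 7.5.** *For every $m\ge1$ there is a randomized algorithm with a SAT oracle such that, with probability at least $1-2^{-n}$ over an $\varepsilon$-random $P$, the following holds. On every system with an $m$-term DNF invariant that is backwards $(k,q)$-fenced on $P$, the algorithm finds an inductive invariant, as a circuit, using an expected $\mathrm{poly}(n,m,k,q,1/\varepsilon)$ Hoare queries and time.*

*Proof.* Use the template of $m$-term DNF formulas. Let $\omega=1/(32m)$ and $\lambda=\omega/n$, and take the $r=4m$ windows
$$\big(\tfrac12+(2j-2)\omega,\ \tfrac12+(2j-1)\omega\big],\qquad j=1,\dots,4m.$$
They lie in $(1/2,3/4]$, and votes in different windows differ by more than $\omega$. Set
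$$\tau=\frac1{256m^2(n+1)hK},\qquad M=\Big\lceil\frac{128m^2(n+1)K}{\tau^2}\Big\rceil .$$

Guess draws $x_j\in W_j$ uniformly and independently for all $j$. Consider a member that contains $t$ of these states, and assign each of them to a term that contains it. A term with $t'$ assigned states contains at least $t'-1$ pairs of them. So the member has at least $t-m$ pairs that lie in a common term.

The average of $t$ over the committee is $\sum_jf(x_j)>2m$, and there are fewer than $8m^2$ pairs. Hence some pair $x_i,x_j$ with $i<j$ lies in a common term in more than a $1/(8m)$ fraction of the members. Guess finds such a pair and takes its path from Lemma 7.4, applied to $W_i$ and $W_j$.

Every state on this path has vote greater than $1/(8m)\ge\lambda$. The path has at most $n$ steps, so some step $\{u,v\}$ has $|f(u)-f(v)|\ge\omega/n=\lambda$. Guess returns "$J$ does not separate $u$ and $v$". At least a $\lambda$ fraction of the members violate this constraint, so Guess is decisive.

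Let $P$ be as in Lemma 7.2, and let $C$ be the set of exposed states in $\partial^-(I)$. Then $|C|\le h$, and $C$ does not depend on the choice of the $x_j$. If $I$ violates the guess, then $u$ or $v$ lies in $\partial^-(I)$. Its vote is at least $\lambda$, so it lies in $C$. By Lemma 7.4 and a union bound over all pairs of windows, this has probability at most
$$8m^2\Big(4\tau(n+1)h+\frac{2(n+1)}{\tau^2M}\Big)\le\frac1{8K}+\frac1{8K}=\frac1{4K}.$$
Apply Lemmas 5.2 and 5.3, and repeat until success. ∎

**Corollary 7.6.** *Thm. 7.5 also holds for $m$-clause CNF invariants that are forwards $(k,q)$-fenced on $P$.*

*Proof.* The complement of such an invariant is an $m$-term DNF invariant of $(\mathit{Bad},\delta^{-1},\mathit{Init})$ that is backwards $(k,q)$-fenced on $P$. The query $\{\alpha\}\,\delta^{-1}\{\beta\}$ is equivalent to $\{\neg\beta\}\,\delta\,\{\neg\alpha\}$. Apply Thm. 7.5 and complement its output. ∎

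**Remark 7.7.** For $\varepsilon=1$ the instance involves no randomness. The results of this section are then worst-case guarantees for systems that violate the fence condition at $q$ arbitrary states.

## 8 Lower Bounds

In this section we show that the factor $1/\varepsilon$ in Thm. 6.5 is necessary, and that Hoare queries cannot be replaced by inductiveness checks. Identify states with the integers $0,\dots,2^n-1$. Let $L$ be any template whose instances include the sets $I_\theta=\{x:x\le\theta\}$. There is such a template with $b=n$, and DNF formulas with $n+1$ terms form another.

### 8.1 The Dependence on the Noise Rate

**Theorem 8.1.** *Let $2^{-n}\le\varepsilon\le1/64$, and let $\mu$ be any mask distribution. For every randomized Hoare-query algorithm, even a computationally unbounded one, there is a system with an inductive invariant in $L$ with the following property. With probability at least $3/8$, the algorithm does not find an inductive invariant of its $(\mu,\varepsilon)$-perturbation within $1/(32\varepsilon)$ queries.*

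*Proof.* Let $N=\lfloor1/(8\varepsilon)\rfloor$, $Q=\lfloor1/(32\varepsilon)\rfloor$ and $A=\{0,\dots,N-1\}$. Since $\varepsilon\le1/64$, we have $Q+1\le(N-1)/2$. Take $\mathit{Init}=\{0\}$ and $\mathit{Bad}=\{N-1\}$. For $0\le\theta\le N-2$ let
$$\delta_*=\{(x,x+1):0\le x\le N-2\},\qquad\delta_\theta=\delta_*\setminus\{(\theta,\theta+1)\}.$$
The oracle always returns the lexicographically first counterexample.

Let $Z$ be the event that no pair of $R$ has an endpoint in $A$. Then $\Pr[Z]\ge1-2N\varepsilon\ge3/4$. Under $Z$, the set $I_\theta$ is an invariant of $\delta_\theta\cup R$, so $Z$ is contained in the event on which the perturbation conditions. It follows that $Z$ has probability at least $3/4$ in the perturbation of each $\delta_\theta$, and that given $Z$ the distribution of $R$ does not depend on $\theta$.

Fix the algorithm's coins and a relation $R$ satisfying $Z$. Run the algorithm on $\delta_*\cup R$, allowing at most $Q$ queries. At most $Q$ values of $\theta$ have $(\theta,\theta+1)$ returned as a counterexample. For every other $\theta$, the run on $\delta_\theta\cup R$ is identical.

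Every invariant of $\delta_\theta\cup R$ meets $A$ exactly in $I_\theta$, so the output of this run is correct for at most one $\theta$. The algorithm thus succeeds within $Q$ queries for at most $Q+1$ of the $N-1$ values. By averaging, there is a $\theta$ on which it succeeds with probability at most $1/2$ given $Z$. On this system it fails with probability at least $3/8$. ∎

**Remark 8.2.** The same argument, without $R$, applies to §7. Both boundaries of every $I_\theta$ lie among the at most $(n+1)N$ states in or adjacent to $A$. For $N=\lfloor1/(4(n+1)\varepsilon)\rfloor$, none of these states is a post with probability at least $3/4$. For $N=\lfloor q/(n+1)\rfloor$, all of them may be exceptions. In either case every $I_\theta$ is fenced on $P$ in both directions. So $\Omega(1/(n\varepsilon))$ and $\Omega(q/n)$ queries are necessary whenever the corresponding $N$ lies between $8$ and $2^n$.

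### 8.2 Inductiveness Checks Do Not Benefit from Noise

ICE learning [Garg et al. 2014] uses only queries of the form $\{H\}\,\delta\,\{H\}$. Feldman et al. [2020] proved an exponential lower bound for such algorithms on *maximal* systems, which contain every transition that their invariant permits. Perturbation leaves these systems unchanged, so the lower bound survives. We include a short instance of their argument.

**Proposition 8.3.** *For every $\mu$ and $\varepsilon$, every algorithm that uses only queries $\{H\}\,\delta\,\{H\}$, with adversarially chosen counterexamples, needs an expected $\Omega(2^n)$ queries on the $(\mu,\varepsilon)$-perturbation of some system with an invariant in $L$.*

*Proof.* Let $\mathit{Init}=\{0\}$, $\mathit{Bad}=\{2^n-1\}$ and $\theta\le2^n-2$. Let $\delta$ contain all pairs except those from $I_\theta$ to its complement. The only invariant is $I_\theta$. Adding any missing pair makes the system unsafe, so the system equals its perturbation.

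If $H$ is not downward closed, the oracle returns a fixed pair $(u,v)$ with $u\in H$, $v\notin H$ and $v<u$. This pair is a transition for every $\theta$. If $H$ is empty or contains all states, the query is valid for every $\theta$. Otherwise $H=I_j$ for some $j\le2^n-2$, and the oracle returns $(j,j+1)$ unless $j=\theta$. Each query therefore tests at most one of the $2^n-1$ values of $\theta$, and a uniformly random $\theta$ requires an expected $\Omega(2^n)$ queries. ∎

## 9 Related Work

***Complexity of invariant inference.*** Conjunctive invariants can be inferred efficiently in every system [Flanagan and Leino 2001], while richer classes are hard in the worst case [Lahiri and Qadeer 2009; Feldman et al. 2020]. The closest work to this paper is that of Feldman et al. [2021]. They introduced the Hamming boundary into invariant inference, and their implementation of membership queries already searches for the boundary along a Hamming path. Feldman and Shoham [2022] obtained a bound under a one-sided fence that is polynomial in the DNF size and the CNF size together. Those algorithms are deterministic, use bounded model checking, and need the entire boundary to be fenced. Thm. 6.5 needs no fence, and §7 needs only a sparse one. For a complete two-sided fence, a polynomial bound for arbitrary templates using bounded model checking already follows by combining the translation of Feldman et al. [2021] with the learner of Bshouty et al. [1996].

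***Learning with a SAT oracle.*** Eliminating candidates by their vote goes back to the halving algorithm [see Littlestone 1988]. Bshouty et al. [1996] implemented it by sampling with an NP oracle, and Juba and Meel [2025] applied that technique to functional synthesis. Seeking inputs on which sampled hypotheses disagree is the idea of query by committee [Seung et al. 1992]. These methods rely on labeled examples, which a counterexample to induction does not supply. Alg. 1 replaces the labels by bounded closure and by guesses about the boundary.

***Smoothed and semi-random analysis.*** Smoothed analysis and property-preserving perturbations are due to Spielman and Teng [2003, 2004]. The adversary of Thm. 6.4 is modeled on those of Blum and Spencer [1995] and Feige and Kilian [2001]. Flaxman and Frieze [2007] studied diameter and connectivity in randomly perturbed digraphs that are given explicitly. Here the graph has $2^n$ vertices, and the perturbation need not reduce its depth (§2.1). Soltanalian [2026] shows that exact verification of ReLU networks has no smoothed polynomial algorithm under parameter noise unless $\mathsf{NP}\subseteq\mathsf{BPP}$. That setting has no SAT oracle. We are not aware of an earlier smoothed analysis of invariant inference.

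***Unreliable teachers.*** Angluin and Slonim [1994] learn monotone DNF formulas from a teacher that leaves a random set of membership queries unanswered. A sparse fence is similar in spirit, but a missing post is not reported as "unknown": to a $k$-step backwards reachability check, it looks like a state of the invariant. Moreover, the counterexamples in our setting are unlabeled.

## 10 Conclusion

With a SAT oracle, inferring an invariant for a system that has a short one takes polynomial time after an invariant-preserving perturbation by an inverse-polynomial amount of bit flips or jumps. For these two kinds of noise, $2^{-n}\le\varepsilon\le1/64$, and templates that contain the threshold sets, the smoothed Hoare-query complexity is $1/\varepsilon$ up to factors polynomial in $n$ and $b$. The boundary of the invariant is central to the analysis even when there is no fence.

Several questions remain. We do not know whether the algorithm can be derandomized, or whether a variant of IC3/PDR with clausal frames has a comparable guarantee. Our perturbations act on the state graph, and it would be valuable to have a similar theorem for small random changes to the program text.
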